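# A Short Proof of the Logarithmic Approximation for k-Anonymization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gionis and Tassa proved that k-anonymization with minimal loss of information can be approximated within a factor of $2(1+\ln 2k)$ in time $O(n^{2k})$. Their theorem concerns hierarchical generalization, and it covers the tree measure, the monotone entropy measure and, under a monotonicity assumption, the entropy measure. We give a short, self-contained proof. It uses a single greedy loop that examines only sets of exactly $k$ records and keeps its clusters disjoint, so it needs neither a reduction to set cover nor a second phase that turns a cover into a partition. For hierarchical generalization with arbitrary nonnegative costs on the generalized values, the proof gives the ratio $(2-\frac1k)(1+\frac12+\cdots+\frac1k)$ in time $O(n^{k+1})$, where evaluating the cost of a set counts as one step. We also recover the guarantee for the original algorithm under its original assumptions.

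## 1 Introduction

Suppose that a clinic wishes to give its patient records to researchers. Deleting the names is not enough, since a combination of age, occupation and address may still single out a patient. The clinic can blur those entries, for instance by reporting an age bracket instead of an age. Every such change makes the table less useful, so the clinic would like to blur as little as privacy allows.

### 1.1 k-Anonymization

In the model of Samarati and Sweeney [SS98], each released record must agree with at least $k-1$ others on all public attributes. Meyerson and Williams [MW04] showed that minimizing the number of suppressed entries under this constraint is NP-hard. They gave an $O(k\ln k)$-approximation with two phases: cover the database greedily by sets of $k$ to $2k-1$ records, and then repair the overlaps. Aggarwal et al. [AFK⁺05] obtained the ratio $O(k)$ and allowed generalization along hierarchies.

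Gionis and Tassa [GT09, Theorem 6.6] reached the ratio $2(1+\ln 2k)$ by running the two phases with the generalization cost of a set in place of its diameter. Park and Shim [PS07] also obtained an $O(\ln k)$ ratio, for suppression, and Kenig and Tassa [KT12] extended their method to generalization. The last two papers keep the set cover approach and add frequent itemset mining to make it practical.

### 1.2 Our contribution

We prove the theorem of Gionis and Tassa directly, without passing through covers. Working with sets of *exactly* $k$ records simplifies both halves of the argument.

1. Such a set $S$ can be inserted into a family of disjoint clusters in one step. Either every cluster keeps $k$ records when $S$ is taken out of it, or some cluster has a union with $S$ of size at most $2k-1$.
2. The greedy choices can be compared with the optimal anonymization itself. For each optimal cluster, however large, one competitor suffices: its last $k$ records to be clustered.

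The shorter proof also gives a smaller ratio and a smaller exponent in the running time than [GT09], and it does not require the measure to be monotone.

Several ingredients come from earlier work. Sub-additivity of the generalization cost was observed in [GT09, Lemma 6.3]. Resolving overlaps by trimming or merging goes back to [MW04]. The greedy rule and the charging of costs to elements are due to Johnson [Joh74] and Chvátal [Chv79], and we phrase them in terms of prices, as in [Vaz01, Chapter 2]. Everything that we use is proved below.

### 1.3 Organization of the paper

Section 2 fixes the notation and Section 3 describes the measures. The proof occupies Sections 4.1 and 4.2. Section 4.3 compares it with the original proof and treats the original algorithm. Section 5 concludes.

## 2 Preliminaries

A database $D=\{R_1,\ldots,R_n\}$ consists of records in $A_1\times\cdots\times A_r$, where the attributes $A_j$ are finite sets. Records with different indices count as different elements of $D$, even if their values agree. Throughout, $1\le k\le n$ and
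$$h_k=1+\tfrac12+\cdots+\tfrac1k\le 1+\ln k .$$

Each attribute has a collection $\overline A_j$ of subsets that may replace its values. As in the theorem of [GT09], we assume throughout that generalization is hierarchical, in the following sense.

**Definition 2.1** *The collection $\overline A_j$ is* proper *if it contains $A_j$ and all singletons, and any two of its members are disjoint or nested.*

A *generalized record* is a tuple $L\in\overline A_1\times\cdots\times\overline A_r$. It *generalizes* $R$ if $R(j)\in L(j)$ for all $j$.

**Definition 2.2** *A* k-anonymization *$g(D)$ replaces each $R_i$ by a generalized record $\overline R_i$ that generalizes it, in such a way that every generalized record that is used is used at least $k$ times.*

## 3 Measures of loss of information

**Definition 3.1** *Let $w_j:\overline A_j\to[0,\infty)$, $1\le j\le r$, be given weights, and put $w(L)=\sum_j w_j(L(j))$. The corresponding* weighted measure *is*
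$$\Pi(D,g(D))=\sum_{i=1}^n w(\overline R_i).$$
*Its minimum over all k-anonymizations of $D$ is denoted $OPT(D)$.*

Every measure covered by the theorem of [GT09] has this form. Let $X_j$ be the $j$th entry of a uniformly random record of $D$.

- The entropy measure has $w_j(B)=H(X_j\mid X_j\in B)$.
- The monotone entropy measure has $w_j(B)=\Pr(X_j\in B)\cdot H(X_j\mid X_j\in B)$.
- In the tree measure of [AFK⁺05], $w_j(B)$ is the level of $B$ in the hierarchy divided by the level of the root. Counting suppressed entries is a special case.

Sets of probability zero never occur in a generalization of $D$, so their weights are irrelevant.

## 4 Approximating optimal k-anonymity

### 4.1 The generalization cost

**Definition 4.1** *The* generalization cost *of a nonempty set $M\subseteq D$ is*
$$d(M)=\min\{w(L): L\text{ generalizes every record of }M\}.$$

The tuple $(A_1,\ldots,A_r)$ is always a candidate. A minimizer is found in polynomial time by scanning each $\overline A_j$ separately, and in running times we count this computation as one step. By definition, $d$ is monotone for any weights: $M\subseteq M'$ implies $d(M)\le d(M')$.

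**Lemma 4.2** *If $S\cap T\ne\emptyset$, then $d(S\cup T)\le d(S)+d(T)$.*

**Proof.** Let $L$ and $L'$ attain $d(S)$ and $d(T)$. They generalize a common record, so for each $j$ the sets $L(j)$ and $L'(j)$ intersect and are therefore nested. Take the larger of the two for each $j$. The resulting tuple generalizes every record of $S\cup T$, and its weight is at most $w(L)+w(L')$. □

### 4.2 The approximation algorithm

The algorithm maintains a family $\gamma$ of clusters and the set $U$ of records that lie in no cluster. The prices $p(R)$ serve only the analysis.

**Algorithm Insert**

1. Set $\gamma=\emptyset$ and $U=D$.
2. While $U\ne\emptyset$:
   - Among the sets $S\subseteq D$ of exactly $k$ records that meet $U$, choose one that minimizes $d(S)/|S\cap U|$. Give each $R\in S\cap U$ the price $p(R)=d(S)/|S\cap U|$.
   - If some cluster $C$ has $|C\setminus S|<k$, add $S\cap U$ to one such cluster. Otherwise, replace every cluster $C$ by $C\setminus S$ and make $S$ a new cluster.
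   - Set $U=U\setminus S$.
3. Replace the records of each cluster $C$ by one generalized record that attains $d(C)$.

Each round shrinks $U$. Hence there are at most $n$ rounds, and every record is priced exactly once.

**Lemma 4.3** *The final family $\gamma$ partitions $D$ into clusters of sizes in $[k,2k-1]$, and*
$$\sum_{C\in\gamma}d(C)\le\sum_{R\in D}p(R).$$

**Proof.** Both updates keep the clusters disjoint, with union $D\setminus U$. The prices given in a round add up to $d(S)$. It therefore suffices to show that a round preserves the size bounds and raises $\sum_C d(C)$ by at most $d(S)$.

Suppose that $S\cap U$ is added to $C$, so that $|C\setminus S|<k$. The enlarged cluster lies in $C\cup S$, which has $|C\setminus S|+k\le 2k-1$ records. Since $|C|\ge k$, the sets $C$ and $S$ meet. By monotonicity and Lemma 4.2, the enlarged cluster costs at most $d(C)+d(S)$.

Otherwise, every old cluster keeps at least $k$ records and its cost does not rise. The new cluster has $k$ records and costs $d(S)$. □

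**Lemma 4.4** $\displaystyle\sum_{R\in D}p(R)\le\frac{h_k}{k}\cdot OPT(D)$.

**Proof.** Let $L$ be a generalized record used by an optimal k-anonymization. List the $m\ge k$ records that it replaces as $Q_1,\ldots,Q_m$, in the reverse of the order in which they leave $U$, with ties broken arbitrarily. Put $K=\{Q_1,\ldots,Q_k\}$, so that $d(K)\le w(L)$.

At the start of the round that prices $Q_i$, all of $Q_1,\ldots,Q_i$ are in $U$. Thus $K$ is a candidate in that round, with $|K\cap U|\ge\min(i,k)$, and the greedy choice gives $p(Q_i)\le w(L)/\min(i,k)$. Since $h_k\ge1$,
$$\sum_{i=1}^m p(Q_i)\le\Big(h_k+\frac{m-k}{k}\Big)\,w(L)\le\frac{h_k}{k}\cdot m\,w(L).$$
Now sum over $L$. The terms $m\,w(L)$ add up to $OPT(D)$. □

**Theorem 4.5** *For proper collections and any weighted measure, Algorithm Insert runs in $O(n^{k+1})$ steps and returns a k-anonymization $g(D)$ with*
$$\Pi(D,g(D))\le\Big(2-\frac1k\Big)h_k\cdot OPT(D)\le 2(1+\ln 2k)\cdot OPT(D). \tag{1}$$

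**Proof.** The output is a k-anonymization by Lemma 4.3. By Lemmas 4.3 and 4.4,
$$\Pi(D,g(D))=\sum_{C\in\gamma}|C|\,d(C)\le(2k-1)\sum_{R\in D}p(R)\le\frac{2k-1}{k}\,h_k\cdot OPT(D). \tag{2}$$
Each of the at most $n$ rounds takes $O\big(k\binom nk+n\big)=O(n^k)$ steps. □

Since $k+1\le 2k$, this establishes both the ratio and the running time of [GT09].

### 4.3 Comparison with the two-phase algorithm

Besides sub-additivity, the proof in [GT09] has four steps:

1. It splits the optimal clusters until their sizes lie in $[k,2k-1]$.
2. It introduces an optimal cover and relates its cost to the loss of information (Lemma 6.4 and Theorem 6.5 there).
3. It invokes the approximation theorem for weighted set cover.
4. It converts the greedy cover to a partition by a second loop with three cases.

Lemma 4.4 takes the place of the first three steps, including the proof of the cited theorem. The fourth step is replaced by the single test $|C\setminus S|<k$.

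Theorem 6.6 of [GT09] is worded as a statement about the output of the two-phase algorithm, and that form follows from our argument as well. The first phase of that algorithm applies the greedy rule above to all sets of $k$ to $2k-1$ records and keeps the chosen sets as a cover. While two of the sets share a record, the second phase deletes the record from one of them that has more than $k$ records, or merges them if both have exactly $k$. Finally, each set is replaced by its *closure*, the coordinatewise smallest generalized record that generalizes all of its records.

The analysis in [GT09] assumes that the measure is *monotone*, that is, $w(L)\le w(L')$ whenever $L(j)\subseteq L'(j)$ for all $j$. In that case the closure of $M$ attains $d(M)$, so their generalization cost agrees with ours.

**Corollary 4.6** *For proper collections and a monotone weighted measure, the output of the two-phase algorithm also satisfies (1).*

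**Proof.** Assign prices in the first phase as before, so that the total cost of the cover is $\sum_R p(R)$. Every set of $k$ records that meets the uncovered part of $D$ is still a candidate, so the proof of Lemma 4.4 applies unchanged. Each step of the second phase preserves the covering property, keeps the sizes in $[k,2k-1]$, and lowers the sum of the sizes. By monotonicity of $d$ and Lemma 4.2, it does not raise the total cost. The phase therefore ends in a partition that satisfies the conclusion of Lemma 4.3, and (2) follows. □

## 5 Conclusions

For hierarchical generalization and weighted measures, the logarithmic guarantee follows from sub-additivity, one insertion rule and one harmonic sum.

The argument does not settle the two questions raised at the end of [GT09]. The running time is still exponential in $k$, because each round searches all sets of $k$ records. The non-uniform entropy measure is also not covered, here or in the original theorem, because its charge for an entry depends on the original value as well as on the generalized one.
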